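# Exact Latent Vector Fields for Hybrid Control Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a hybrid control system in $\mathbb R^n$ with a transversal guard and an arbitrary smooth reset can be reproduced exactly by a continuous latent control system in $\mathbb R^m$ whenever $m>2n$. The latent system has unique forward solutions. It is exact for all measurable inputs in a compact set, for as long as the state stays in a given compact region. We then determine how regular such a system can be. If the saltation matrix depends on the input, as it does for an actuated elastic impact, a latent vector field with modulus of continuity $\rho\log^\beta(1/\rho)$ exists if and only if $\beta>1$. The impossibility holds in every latent dimension and for arbitrary encoders and decoders. For invertible resets, a single integer determines both the attainable smoothness and whether the latent state needs memory.

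## 1. Introduction

A hybrid system alternates between smooth motion and instantaneous resets. The resets make contact dynamics difficult to learn by gradient methods, so one would like to replace the system by a single continuous differential equation in a latent space.

Teng, Liu and Sreenath (2026) showed that this is possible for an autonomous system with an invertible reset. They glue each guard point to its image and embed the result in $\mathbb R^m$, $m>2n$, so that the embedded vector field is continuous.

A learned model is usually wanted for control (Teng et al., 2025), and then one latent space must serve all inputs at once. Gluing fails at this point. When a forced ball bounces, the reset reverses its velocity but not the force, so the input vector field is discontinuous on the glued space. This leads to the question: ***"Can a continuous latent system reproduce a hybrid system under every input, and how regular can it be?"***

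**Contribution.** We prove three results.

1. An exact continuous latent model exists for every smooth reset, invertible or not. It can have any concave modulus of continuity that fails Osgood's condition (Theorem 1).
2. If the saltation matrix depends on the input, no exact model is Lipschitz or even log-Lipschitz, whatever its dimension, encoder and decoder (Theorem 2).
3. For invertible resets, we classify the attainable smoothness and decide when the latent state can be a function of the current state (Theorem 3). Each integrator placed at the input adds exactly one derivative.

## 2. Related Work

The glued space, or hybrifold, is due to Simić et al. (2005). Burden, Revzen and Sastry (2015, Theorem 3) gave it a smooth structure in which an autonomous vector field is smooth. With Whitney's theorem, this already yields a smooth autonomous embedding. The sufficiency part of Theorem 3 applies their construction.

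For systems with inputs, Kim, Shim and Seo (2019) formulate matching conditions under which gluing gives a continuous vector field. They observe that the input field can fail to match, and they repair some such cases by feedback. Westenbroek, Gonzalez and Sastry (2018) use Filippov solutions on the glued space and approximate them by smooth relaxations. We keep the input unchanged, require exactness, and allow latent spaces unrelated to the glued space.

Our construction uses registers driven by a clock, an idea from analog computation (Branicky, 1995). Bournez, Graça and Pouly (2016) construct an approximate sample-and-hold with polynomial ODEs. Here an exact one is needed while an unknown input is acting. Its uniqueness argument is in the spirit of Nagumo (1926).

The impossibility proof uses an estimate for the degree of Hölder maps, of the kind proved by Olbermann (2017) and De Lellis and Inauen (2017). At higher regularity we use a maximal-rank argument familiar from realization theory (Sussmann, 1977).

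## 3. Preliminary

### 3.1 Hybrid Control Systems

**Definition 1 (Hybrid control system).** A system $\mathcal H=(M,S,U,V,r)$ consists of the following.

- (State space) An embedded smooth $n$-manifold with boundary $M\subset\mathbb R^\ell$, not necessarily compact or connected.
- (Guard) A union $S$ of components of $\partial M$.
- (Inputs) A nonempty compact set $U\subset\mathbb R^{n_u}$.
- (Dynamics) Vector fields $V_u=V(\cdot,u)$ on $M$, smooth in $(x,u)$.
- (Reset) A smooth map $r:S\to M\setminus S$.

One can take $\ell=n$ for a Euclidean domain and $\ell=2n$ in general.

**Assumption 1.** Every $V_u$, $u\in U$, points strictly outward on $S$ and strictly inward on $r(S)\cap\partial M$.

**Assumption 2.** The reset is a diffeomorphism onto a union of components of $\partial M$.

Assumption 1 is always in force. Assumption 2 is used only where stated.

An *execution* under a measurable input $u:[0,T]\to U$ is a right-continuous path $x:[0,T]\to M\setminus S$ with finitely many impact times $\tau$. Between impacts, $\dot x=V(x,u)$. At an impact, $x(\tau^-)\in S$ and $x(\tau)=r(x(\tau^-))$.

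### 3.2 Saltation Matrix and Gluing Order

For $a\in U$ and $x\in S$, the *saltation matrix* $A_a(x):T_xM\to T_{r(x)}M$ equals $Dr(x)$ on $T_xS$ and sends $V_a(x)$ to $V_a(r(x))$; see di Bernardo et al. (2008). Write $\operatorname{ad}_XY=[X,Y]$.

**Definition 2 (Gluing order).** For $a,b\in U$, $x\in S$ and $j\ge0$, put
$$W_j^{a,b}(x)=A_a(x)\,(\operatorname{ad}_{V_a}^jV_b)(x)-(\operatorname{ad}_{V_a}^jV_b)(r(x)).$$
The gluing order $\kappa$ is the least $j$ for which some $W_j^{a,b}(x)$ is nonzero. If there is none, $\kappa=\infty$.

Thus $\kappa=0$ exactly when the saltation matrix depends on the input. An autonomous system has $\kappa=\infty$.

### 3.3 Moduli of Continuity and Degree

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ vanishing only at $0$. A vector field $F$ is *log-Lipschitz* if it locally has modulus $C\rho\log(e/\rho)$ for $\rho\le1$. It is *one-sided Lipschitz* if locally $\langle F(z)-F(z'),z-z'\rangle\le C|z-z'|^2$. The class $C^{k,1}$ consists of $C^k$ maps with locally Lipschitz $k$-th derivatives.

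Let $Q_d=[0,1]^d$. For continuous $H:Q_d\to\mathbb R^d$ and $y\notin H(\partial Q_d)$, let $\deg(H,y)$ be the Brouwer degree. It is unchanged by small uniform perturbations of $H$ and $y$. If it is nonzero, the image of $H$ contains a neighborhood of $y$. For smooth $H$ and continuous $\varphi$,
$$\int_{\mathbb R^d}\varphi(y)\deg(H,y)\,dy=\int_{Q_d}\varphi(H)\det DH.\tag{1}$$

## 4. Problem Formulation

**Definition 3 (Exact latent model).** Let $K\subset M$ be compact. An *exact model on $K$* consists of an encoder $f:K\to\mathbb R^m$, a continuous field $F:\mathbb R^m\times U\to\mathbb R^m$ and a decoder $g:\mathbb R^m\to\mathbb R^\ell$ with the following property. For every execution in $K$, of any duration, the problem
$$\dot z=F(z,u(t)),\qquad z(0)=f(x(0))$$
has exactly one solution, and $g(z(t))=x(t)$ for all $t$.

The model is an *embedding* if, in addition, $f$ is continuous and $z(t)=f(x(t))$ along every execution in $K$.

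In general $f$ and $g$ need not even be measurable, and $z(t)$ may remember past inputs. We write $F_u=F(\cdot,u)$. We say that $\mathcal H$ *admits* a type of model if it has one on every compact $K$.

**Problem 1.** Does every hybrid control system admit an exact model?

**Problem 2.** How regular can $F$ be, and when can the model be an embedding?

## 5. Main Result

**Theorem 1 (Existence).** *Let $\omega$ be a modulus with $\int_0^1d\rho/\omega(\rho)<\infty$. For every compact $K\subset M$ and every $m>2\ell$, there is an exact model on $K$ with bounded $F$ and*
$$|F(z,u)-F(z',u)|\le C\,\omega(|z-z'|).$$
*Moreover:*

1. *Latent solutions are forward unique from every point of $\mathbb R^m$, for every measurable input in $U$.*
2. *The encoder is smooth. The decoder is continuous off a closed half-hyperplane, which the latent trajectory of an execution meets only at impact times.*
3. *If $V$ is affine in $u$, so is $F$.*

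*Proof outline (details in Appendix A).* The latent state consists of a clock $c$, a register $p$ that ignores the impact, and a memory $w=\theta(c)(x-p)$. The weight solves $\theta'=\omega(\theta)$ and leaves zero at the impact, which hides the jump of $x$. The equation for $w$ contains the singular quotient $w/\theta$. We clip this quotient to make the field continuous, and show that the clip is inactive along every solution leaving an impact. The memory is then emptied into $p$ in finite time, ready for the next impact. ∎

**Theorem 2 (Obstruction).** *Suppose $W_j^{a,b}(x_*)\ne0$. Let $(f,F,g)$ be an exact model, of any dimension, on a compact neighborhood of $\{x_*,r(x_*)\}$.*

1. *If $j=0$, then $F_a$ and $F_b$ are not both log-Lipschitz, and are not both one-sided Lipschitz.*
2. *If $j\ge1$, then $F_a$ and $F_b$ are not both $C^j$.*

*Proof outline (details in Appendix B).* For $j=0$, move an input pulse of length $\delta$ from just after the impact to just before it. The true state changes by order $\delta$, while a regular latent state changes by much less. An irregular decoder could amplify this difference, so the estimate alone is not a contradiction. A degree argument shows that recording the difference costs one more latent dimension. Repeating the argument at $m+1$ time scales exhausts $\mathbb R^m$. For $j\ge1$, we show that the true response to a pulse is a linear image of the latent response, and hence at least as smooth. ∎

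**Corollary 1 (Sharp threshold).** *If the saltation matrix depends on the input, then $\mathcal H$ admits an exact model with modulus $O(\rho\log^\beta(1/\rho))$ as $\rho\to0$ if and only if $\beta>1$.*

*Proof.* Apply Theorem 1 for $\beta>1$ and Theorem 2 for $\beta\le1$. ∎

**Theorem 3 (Classification).** *Under Assumption 2, the following are equivalent for each integer $k\ge1$.*

- *(a) $\kappa\ge k$.*
- *(b) $\mathcal H$ admits an embedding in $\mathbb R^{2n}$ with all $F_u\in C^{k-1,1}$.*
- *(c) $\mathcal H$ admits an exact model whose fields are log-Lipschitz (if $k=1$) or $C^{k-1}$ (if $k\ge2$).*

*For $k=1$ they are also equivalent to:*

- *(d) $\mathcal H$ admits an embedding, with no regularity of $F$ required beyond continuity.*

*If $\kappa=\infty$, the fields in (b) can be taken $C^\infty$.*

The proof is in Appendix C. For an invertible reset with $\kappa=0$, an exact model therefore exists but cannot be an embedding. For $1\le\kappa<\infty$, an embedding attains $C^{\kappa-1,1}$, and no amount of memory gives $C^\kappa$.

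Suppose now that $V$ is affine in $u$ and $0\in\operatorname{int}U$. *Adding an integrator* means using the state $(x,u)\in M\times\operatorname{int}U$, the reset $(x,u)\mapsto(r(x),u)$, and the new input $\dot u\in U$.

**Corollary 2 (Integrators).** *Under Assumption 2, adding an integrator increases $\kappa$ by exactly one.*

This is proved in Appendix C.3.

## 6. Consequences for Latent Neural ODEs

When $\kappa=0$, Theorem 2 rules out exact representation by any network field with locally Lipschitz activations. When $\kappa<\infty$, it rules out smooth activations and finite-dimensional bilinear Koopman models. For invertible resets with $\kappa=0$, Theorem 3 shows that the latent and state consistency losses of Teng et al. (2026) cannot both vanish on all executions.

The field of Theorem 1 is nevertheless a valid target for approximation.

**Proposition 1 (Convergence).** *Let $(f,F,g)$ be as in Theorem 1, and let continuous fields $F^i$ converge to $F$ uniformly on compact sets. For each execution in $K$, the rollouts $z^i$ of $F^i$ from $f(x(0))$ converge uniformly to $z$. Moreover $g(z^i(t))\to x(t)$ at every non-impact time.*

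*Proof.* Since $F$ is bounded, for large $i$ the rollouts stay in a fixed ball and are uniformly Lipschitz. Every subsequential limit solves the equation for $F$, so it equals $z$ by uniqueness. The last claim follows from continuity of $g$ at $z(t)$. ∎

Such an approximation requires growing constants, and extra dimensions do not reduce this cost.

**Proposition 2 (Error floor).** *Suppose $\kappa=0$. There are $c_0>0$ and a family of executions in a compact set, all ending strictly after their only impact, with the following property. Consider any encoder, any field with $|F|\le B$ and Lipschitz constant $L$ in $z$, and any decoder that is $\Lambda$-Lipschitz on the final latent states. On some execution of the family, the final error is at least*
$$c_0\min\{1,(BL\Lambda)^{-1}\}.$$

The proof is in Appendix B.2.

## 7. Analytical Examples

### 7.1 Sample and Hold

Let $\dot c=1$ and $|u|\le1$. Let $\dot y=u$ while $c<0$, and $\dot y=0$ afterwards. Here $W_0^{a,b}=(0,b-a)$, so no Lipschitz ODE of any dimension reproduces this system.

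Consider instead $\dot c=1$ and $\dot p=u$, with $\dot w=0$ for $c\le0$ and
$$\dot w=\operatorname{clip}_{[-c,c]}(w/c)-cu\qquad(c>0).$$
This field is continuous. Start at $c<0$ with $p=y$ and $w=0$. For $c>0$, every solution has $|\dot w|\le2c$, hence $|w|\le c^2$, so the clip is inactive. Then $\frac{d}{dt}(w/c)=-u$, and $w/c\to0$ as $c\downarrow0$. Thus $p+w/c$ is exactly the held value of $y$.

### 7.2 Actuated Impacts

Consider $\mathsf M(q)\ddot q+\mathsf C(q,\dot q)=\mathsf B(q)u$ in Euclidean coordinates, with $0\in\operatorname{int}U$. Impose a constraint $h(q)\ge0$ with normal $\mathbf n=\nabla h\ne0$ and restitution coefficient $e\in(0,1]$:
$$\dot q^+=\dot q^--(1+e)\frac{\mathbf n^\top\dot q^-}{\mathbf n^\top\mathsf M^{-1}\mathbf n}\,\mathsf M^{-1}\mathbf n .$$
After the grazing states are removed, Assumptions 1 and 2 hold. Since $V_b-V_a$ is tangent to the guard,
$$W_0^{a,b}=\Big(0,\;-(1+e)\frac{\mathbf n^\top\mathsf M^{-1}\mathsf B(b-a)}{\mathbf n^\top\mathsf M^{-1}\mathbf n}\,\mathsf M^{-1}\mathbf n\Big).$$
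So $\kappa=0$ as soon as the input affects the normal acceleration at some contact. The results above then give:

| Input | Embedding exists | Attainable regularity | Impossible in every dimension |
|---|---|---|---|
| Force | No | $\rho\log^\beta(1/\rho)$, any $\beta>1$ | log-Lipschitz |
| Force rate | Yes | Lipschitz | $C^1$ |
| $k$-th derivative of force, $k\ge1$ | Yes | $C^{k-1,1}$ | $C^k$ |

## 8. Discussions and Limitations

**Guard geometry.** Theorem 1 does not treat grazing, Zeno points or corners. Theorem 2 is local, so its obstruction persists in any system containing one transversal impact with a nonzero defect $W_j^{a,b}$.

**Inputs.** Theorem 2 uses one initial state and two input values, but arbitrarily short switching intervals. It does not address inputs held at a fixed sampling rate, or inputs transformed by state feedback.

**Open cases.** We do not claim that the dimension $2\ell+1$ is minimal. We do not settle moduli weaker than log-Lipschitz for which $\int_0^1d\rho/\omega$ still diverges. For non-invertible resets, the conditions on $\kappa$ are proved only to be necessary for higher regularity.

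## 9. Conclusions

Hybrid control systems with transversal guards have exact continuous latent models. For actuated elastic impacts these models need memory, and they can be almost log-Lipschitz but never log-Lipschitz. Higher smoothness cannot be obtained by enlarging the latent space. It is obtained, one derivative at a time, by integrating the input.

## Appendix A. Proof of Theorem 1

We construct the model on a circle times $\mathbb R^{2\ell}$, and then check exactness, the modulus and uniqueness.

### A.1 Auxiliary Functions

Extend $V$ from a neighborhood of $K$ in $M$ to a smooth field on $\mathbb R^\ell$, compactly supported in $x$. If $V$ is affine in $u$, extend each coefficient separately. If $S_K=S\cap K$ is empty, this extension is already a model, so assume $S_K\neq\emptyset$. Extend $r$ from $S_K$ to a smooth compactly supported map of $\mathbb R^\ell$. Put
$$\Delta(p)=r(p)-p,\qquad v_0=\sup_{\mathbb R^\ell\times U}|V|.$$
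Replacing $\omega$ by $\min\{\omega,\sqrt\rho\}$, we may assume $\omega(\rho)\le\sqrt\rho$.

**Clock.** The clock $c$ lies in $\mathbb R/9\mathbb Z$, represented by $[-2,7)$. Define the continuous function
$$\sigma(c)=\begin{cases}\max\{c+1,0\},&-2\le c\le0,\\ 1,&0\le c\le6,\\ \omega(7-c)/\omega(1),&6\le c\le7.\end{cases}$$
Choose a smooth $\gamma:\mathbb R\to\mathbb R$ with $0\le\gamma'\le1$, with $\gamma(s)=-2$ for $s\le-3$, and with $\gamma(s)=s$ for $s\ge-1$.

Choose a smooth $h:\mathbb R^\ell\to\mathbb R$ that is zero on $S_K$, is negative on $K\setminus S$, and satisfies $Dh\,V>0$ on $S_K\times U$. Let $\nu(p,u)=\varphi\,Dh\,V+1-\varphi$. Here $0\le\varphi\le1$ is a compactly supported cutoff, equal to $1$ near $S_K$ and supported where $Dh\,V_u>0$ for all $u\in U$. Then $0<\nu_{\min}\le\nu\le\nu_{\max}<\infty$. Put
$$T_*=\nu_{\min}^{-1}\int_0^7\frac{dc}{\sigma(c)}<\infty .$$

Now multiply $h$ and $\nu$ by the same large constant. The set $K'=K\cap\{h\ge-3\}$ shrinks to $S_K$, and $T_*$ tends to zero. Since $r(S_K)$ and $S_K$ are disjoint compact sets and speeds are at most $v_0$, we can arrange:

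- **(P1)** $\nu=Dh\,V$ on $K'\times U$.
- **(P2)** After an impact at time $\tau$, an execution in $K$ avoids $K'$ during $[\tau,\tau+T_*]$.

**Weight.** For $0\le c\le1$, define $\theta(c)$ by $\int_0^{\theta(c)}d\rho/\omega=c$. Then $\theta'=\omega(\theta)$ and $\theta(0)=\theta'(0)=0$. By concavity, $0\le\theta''\le\omega(\theta)^2/\theta\le1$ almost everywhere, so $\theta'$ is Lipschitz. Extend $\theta$ to a $C^{1,1}$ function that is positive on $(0,7]$ and equals $1$ on $[2,7]$.

**Clipped memory.** Fix $B$ such that
$$B\nu_{\min}\ge(1+\operatorname{Lip}r)\,v_0,\qquad B\ge\sup_K|x|+\sup|r|.\tag{A1}$$
For $0\le c<7$, let $P(c,p,w)$ be the point nearest to $w$ in the closed ball with center $\theta(c)\Delta(p)$ and radius $Bc\,\theta(c)$. Put $\xi=P/\theta(c)$ for $c>0$, and $\xi=\Delta(p)$ for $c=0$. Then
$$|\xi-\Delta(p)|\le Bc.\tag{A2}$$

### A.2 The Latent System

Let $N(w)=\omega(|w|)\,w/|w|$, with $N(0)=0$. It is the gradient of a convex function, hence monotone. Choose a smooth $\chi$ equal to $1$ on $[0,5]$ and to $0$ on $[6,7]$. Choose a smooth $\eta\ge0$ supported in $[2,5]$ and equal to a constant $\eta_0$ on $[3,4]$. The constant is fixed below. Define
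$$\begin{aligned}\dot c&=\Gamma:=\max\{\gamma'(h(p)),\sigma(c)\}\,\nu(p,u),\\ \dot p&=V(p,u)+\eta(c)N(w),\\ \dot w&=E-\eta(c)N(w).\end{aligned}\tag{A3}$$
Here $E=0$ for $-2\le c\le0$, and for $0<c<7$,
$$E=\chi(c)\Big[\theta'(c)\,\nu(p,u)\,\xi+\theta(c)\big(V(p+\xi,u)-V(p,u)\big)\Big].$$
The encoder and decoder are
$$f(x)=(\gamma(h(x)),x,0),\qquad g(c,p,w)=\begin{cases}p,&-2\le c<0,\\ p+\chi(c)\,\xi,&0\le c<7.\end{cases}$$
The decoder is continuous off $\{c=0\}$. The field is affine in $u$ whenever $V$ is.

### A.3 Exactness

**Lemma 1.** *For large $\eta_0$, every execution in $K$ is decoded from a solution of (A3) starting at $f(x(0))$. These solutions lie in a fixed compact set and have $c=0$ only at impact times.*

*Proof.* Up to the first impact, take $z=f(x)$, so that $c=\gamma(h(x))\in[-2,0)$. If $c\le-1$, then $\sigma(c)=0$. If $c>-1$, then $\gamma'(h(x))=1$. In both cases $\Gamma=\gamma'(h)\nu$, which equals $\dot c$ by (P1). The other two equations are immediate. At the impact time $\tau$, the solution reaches $(0,x(\tau^-),0)$, which decodes to $r(x(\tau^-))$.

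From there, until $c=7$, let $(c,p)$ be a Carathéodory solution of
$$\dot c=\sigma(c)\nu(p,u),\qquad\dot p=V(p,u)+\eta(c)N(x(t)-p).$$
This takes time at most $T_*$, so by (P2) no further impact intervenes. The difference $e=x-p$ satisfies
$$\dot e=V(p+e,u)-V(p,u)-\eta(c)N(e).\tag{A4}$$
Hence $|e|\le e_0:=\operatorname{diam}K+2v_0T_*$, independently of $\eta_0$.

Let $L$ be a Lipschitz constant of $V$ in $x$. The clock spends time at least $1/\nu_{\max}$ in $[3,4]$. There, concavity of $\omega$ gives
$$\tfrac{d}{dt}|e|\le-\big(\eta_0-Le_0/\omega(e_0)\big)\,\omega(|e|).$$
Choose
$$\eta_0>\frac{Le_0}{\omega(e_0)}+\nu_{\max}\int_0^{e_0}\frac{d\rho}{\omega(\rho)}.$$
Then $e=0$ by the time $c=4$. It stays zero because $\frac d{dt}|e|\le L|e|$.

Put $w=\theta(c)e$. We claim that $|x-r(p)|\le Bc$. For $c\le1$ we have $\dot p=V(p,u)$, so
$$|x-r(p)|\le(1+\operatorname{Lip}r)\,v_0\,(t-\tau)\le Bc.$$
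For $c\ge1$, use the second inequality in (A1). Since $x-r(p)=e-\Delta(p)$, the claim gives $P=w$ and $\xi=e$.

We now verify (A3). Differentiate $w=\theta e$ using (A4). We have $\theta=1$ wherever $\eta\ne0$, and $e=0$ wherever $\chi\ne1$. This gives the equations for $p$ and $w$, and also $g=x$. The clock equation holds on $[0,6]$ because $\sigma=1$. It holds on $[6,7]$ because there $p=x$, and $\gamma'(h(x))=0$ by (P2).

At $c=7\equiv-2$, the latent state is $(-2,x,0)=f(x)$, and the argument repeats. The bound on $e$ gives uniform bounds on $p$ and $w$. ∎

Let $\zeta(p,w)\ge0$ be smooth, compactly supported, and equal to $1$ along all these solutions. Define $F$ to be $\zeta$ times the field (A3), and multiply $g$ by $\zeta$ as well.

### A.4 Modulus of Continuity

**Lemma 2.** *$F$ has modulus $C\omega$, uniformly in $u$.*

*Proof.* We work on a bounded set, where Lipschitz functions have modulus $C\omega$. The claim for $\Gamma$ then follows from $|\omega(s)-\omega(t)|\le\omega(|s-t|)$.

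Suppose $0<\theta_2\le\theta_1$ and $|P_i|\le C\theta_i$. Put $d=|\theta_1-\theta_2|+|P_1-P_2|$. Then
$$|P_1/\theta_1-P_2/\theta_2|\le C'\min\{1,d/\theta_1\}.$$
For any modulus $\varpi$, monotonicity and concavity therefore give
$$\varpi(\theta_1)\,|P_1/\theta_1-P_2/\theta_2|\le C'\varpi(d).\tag{A5}$$

Projection onto a ball is jointly Lipschitz in the point, the center and the radius. So $P$ is Lipschitz in $(c,p,w)$, and $|P|\le C\theta$. For $0\le c\le1$, (A5) with $\varpi=\omega$ shows that $\theta'\xi=\omega(\theta)P/\theta$ has modulus $C\omega$. With $\varpi(\rho)=\rho$, it shows that $\theta\,(V(p+\xi,u)-V(p,u))$ is Lipschitz. Both terms vanish at $c=0$, so they match $E=0$ on the other side. For $c\ge1$, $E$ is Lipschitz.

Finally, (A5) with $(\theta,P)=(|w|,w)$ gives the claim for $N$. ∎

### A.5 Uniqueness

**Lemma 3.** *For every measurable input, solutions of $\dot z=F(z,u)$ are forward unique.*

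*Proof.* It suffices to prove uniqueness for a short time from each point $z_0=(c_0,p_0,w_0)$.

*Case 1: $c_0\ne0$.* In the coordinates $(c,p+w,w)$, the field is a locally Lipschitz field plus $(\zeta\Gamma,\,0,\,-\zeta\eta N(w))$. The function $\Gamma$ is Lipschitz in $p$. It is locally Lipschitz in $c$ except at $c=-2$, near which it is nonincreasing in $c$. The map $N$ is monotone, and $\zeta,\eta$ are nonnegative and Lipschitz. Thus $F$ is one-sided Lipschitz near $z_0$ in these coordinates, uniformly in $u$. Grönwall's inequality gives uniqueness.

*Case 2: $c_0=0$ and $w_0\ne0$.* Near $z_0$, for $c>0$, the point $w$ lies outside the ball, so
$$\xi=\Delta(p)+Bc\,\frac{w-\theta\Delta(p)}{|w-\theta\Delta(p)|}.$$
This function and $\theta'$ are Lipschitz. Hence $F$ is Lipschitz near $z_0$.

*Case 3: $c_0=0$ and $w_0=0$.* If $\zeta(p_0,0)=0$, then $|F|\le C|z-z_0|$ and the solution is constant. Otherwise every solution enters $0<c<1$ immediately, and there $\dot c=\zeta\nu$. Put $v=w-\theta(c)\Delta(p)$. Then
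$$\dot v=\theta'\dot c\,(\xi-\Delta(p))+\zeta\theta\,\big(V(p+\xi,u)-Dr(p)V(p,u)\big).$$
By (A1) and (A2),
$$|\dot v|\le B(c\theta'+\theta)\,\dot c=\tfrac d{dt}(Bc\,\theta).$$
Since $v$ starts at zero, $|v|\le Bc\,\theta$. The clip is therefore inactive, and $w=\theta\xi$. Substituting gives
$$\dot c=\zeta\nu(p,u),\qquad\dot p=\zeta V(p,u),\qquad\dot\xi=\zeta\,\big(V(p+\xi,u)-V(p,u)\big),$$
where $\zeta=\zeta(p,\theta(c)\xi)$. This system is locally Lipschitz in $(c,p,\xi)$. By (A2), its initial value is $(0,p_0,\Delta(p_0))$. So $(c,p,\xi)$ is unique, and hence so is $w$. ∎

### A.6 Summary

The map
$$(c,p,w)\mapsto\big(e^{p_1}\cos\tfrac{2\pi c}9,\;e^{p_1}\sin\tfrac{2\pi c}9,\;p_2,\dots,p_\ell,\;w\big)$$
is a diffeomorphism onto an open subset of $\mathbb R^{2\ell+1}$. It sends $\{c=0\}$ to a half-hyperplane. Transport $f,F,g$ by this map, and extend the compactly supported $F$ and $g$ by zero. Lemmas 1–3 give the theorem for $m=2\ell+1$. For larger $m$, add constant coordinates. ∎

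## Appendix B. Proof of Theorem 2

The notation of Appendix A is not used here. Write $W_j=W_j^{a,b}$.

### B.1 Words and Endpoints

Use charts around $x_*$ and $r(x_*)$. Extend $V_a,V_b$ smoothly across the boundary, and let $\phi^a,\phi^b$ be their flows. By transversality, the formula
$$\Xi(\phi^a_t(y))=\phi^a_t(r(y)),\qquad y\in S,$$
defines a smooth map near $x_*$. This is the usual discontinuity mapping (di Bernardo et al., 2008). It satisfies $\Xi\circ\phi^a_t=\phi^a_t\circ\Xi$, and $D\Xi=A_a$ on $S$.

Fix one short execution with constant input $a$ that hits $x_*$, and let $z_*$ be its latent state at the impact. For small $T>0$, stop it at time $T/2$ before the impact. All inputs below continue this fixed initial segment. Their true and latent starting states thus tend to $x_*$ and $z_*$ as $T\to0$.

A *word* is a finite list of pieces with constant input $a$ or $b$, with nonnegative durations totaling less than $T$. For small $T$, every word gives an execution in $K$ with at most one impact. Its true and latent endpoints satisfy
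$$X=g(Z).\tag{B1}$$

Call a word *clean* if an impact occurs in the interior of an $a$-piece. For a clean word, let $\tau$ be the impact time, $x^-$ the impact point, and $x^+=r(x^-)$. Let $J$ be the derivative at $x^+$ of the flow from time $\tau$ to the end of the word.

Both fields cross $S$ transversally in the same direction, so cleanness is an open condition on the durations. The implicit function theorem shows that $\tau,x^-,J$ and $X$ are smooth in them. Indeed, $X$ is the composition of the flows of the pieces, with $\Xi$ inserted anywhere in the impact piece. Uniformly over all clean words,
$$J=I+O(T),\qquad x^-=x_*+O(T).\tag{B2}$$

A *family over $Q_d$* is a fixed list of letters whose durations depend smoothly on $s\in Q_d$, such that every resulting word is clean.

### B.2 Moving a Pulse Across the Impact

Take a family over $Q_d$ and a smooth function $\mu(s)>0$. For $\lambda\in[0,1]$ and $\delta>0$, insert two $b$-pieces into the impact piece:

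- one of duration $\lambda\mu\delta$ at time $\tau-N\delta$;
- one of duration $(1-\lambda)\mu\delta$ at time $\tau+N\delta$.

Times refer to the original word. Denote the new endpoints by $X_\delta(s,\lambda)$ and $Z_\delta(s,\lambda)$.

**Lemma 4.** *For a large constant $N$ and all small $\delta$, these words form a family over $Q_{d+1}$ whose durations are Lipschitz uniformly in $\delta$. Uniformly in $(s,\lambda)$,*
$$X_\delta(s,\lambda)-X_\delta(s,0)=\lambda\mu\delta\,JW_0(x^-)+O(\delta^2).\tag{B3}$$
*If $F_a,F_b$ have modulus $\varpi$ near $z_*$, the latent state at the end of the second inserted piece varies with $\lambda$ by $O(\delta\,\varpi(\delta))$.*

*Proof.* The first insertion moves the state by $O(\mu\delta)$. For $N$ large relative to $\sup\mu$, the impact therefore remains strictly between the two insertions. The new durations are smooth and uniformly Lipschitz because $\tau$ and $\mu$ are smooth.

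Let $\Phi^+$ be the original post-impact flow, so that $D\Phi^+(x^+)=J$. Then
$$X_\delta=\Phi^+\circ\phi^a_{-N\delta}\circ\phi^b_{(1-\lambda)\mu\delta}\circ\phi^a_{N\delta}\circ\Xi\circ\phi^a_{N\delta}\circ\phi^b_{\lambda\mu\delta}\circ\phi^a_{-N\delta}(x^-).$$
Expanding in $\delta$ gives
$$X_\delta=X+\mu\delta\,J\big[\lambda A_aV_b(x^-)+(1-\lambda)V_b(x^+)\big]+O(\delta^2),$$
which implies (B3).

Let $\bar z$ be the latent state at time $\tau-N\delta$. The next three pieces last $O(\delta)$ in total, and they lead to
$$\bar z+2N\delta F_a(\bar z)+\mu\delta F_b(\bar z)+O(\delta\,\varpi(\delta)).$$
The main term does not depend on $\lambda$. ∎

*Proof of Proposition 2.* Choose $W_0(x_*)\ne0$. Start at $\phi^a_{-N\delta}(x_*)$ and apply only the three pieces above, with $\mu=1$, $\lambda\in\{0,1\}$ and $0<\delta\le\delta_0$. By the same expansions, the two true endpoints differ by at least $c\delta$, and the two latent endpoints by at most $(2N+1)^2BL\delta^2$. One of the two errors is therefore at least
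$$\tfrac12\big(c\delta-(2N+1)^2BL\Lambda\delta^2\big).$$
Take $\delta=\min\{\delta_0,\;c/(2(2N+1)^2BL\Lambda)\}$. ∎

### B.3 Stability of the Degree

**Lemma 5.** *Let $d\ge1$ and $(d-1)/d<\alpha\le1$. Let $H,H':Q_d\to\mathbb R^d$ have $\alpha$-Hölder seminorm at most $C_0$, and suppose $\|H-H'\|_\infty\le\varepsilon\le1$. Then*
$$\|\deg(H,\cdot)-\deg(H',\cdot)\|_{L^1}\le C\,\varepsilon^{\,d-(d-1)/\alpha},$$
*where $C$ depends only on $C_0$, $d$ and $\alpha$.*

*Proof.* The boundary images have Hausdorff dimension at most $(d-1)/\alpha<d$. So both degrees are defined almost everywhere.

First suppose the maps are smooth and $L$-Lipschitz. Let $\Theta$ be the linear homotopy between them, and let $\varphi$ be smooth with $|\varphi|\le1$. By (1) and Stokes' theorem,
$$\int\varphi\,\big(\deg(H,\cdot)-\deg(H',\cdot)\big)=\pm\int_{\partial Q_d\times[0,1]}\Theta^*(\varphi\,dy).$$
It follows that
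$$\|\deg(H,\cdot)-\deg(H',\cdot)\|_{L^1}\le CL^{d-1}\|H-H'\|_\infty.\tag{B4}$$

In general, extend $H$ to a Hölder map on $\mathbb R^d$ and mollify at scale $h$. The result satisfies $\|H_h-H\|_\infty\le Ch^\alpha$ and $\operatorname{Lip}H_h\le Ch^{\alpha-1}$. By (B4), the degrees of $H_h$ and $H_{h/2}$ differ in $L^1$ by at most $Ch^{d\alpha-d+1}$. The exponent is positive, and $\deg(H_h,\cdot)\to\deg(H,\cdot)$ almost everywhere. Summing over dyadic scales and applying Fatou's lemma gives
$$\|\deg(H_h,\cdot)-\deg(H,\cdot)\|_{L^1}\le Ch^{d\alpha-d+1}.$$
The same holds for $H'$. Take $h=\varepsilon^{1/\alpha}$ and apply (B4) to $H_h$ and $H'_h$. ∎

### B.4 Proof of Part 1

Suppose $W_0(x_*)\ne0$, and that $F_a,F_b$ are both log-Lipschitz or both one-sided Lipschitz. Fix a ball about $z_*$, of diameter at most $1$, on which the bound holds with constant $C_1$. For small $T$, the latent trajectories of all words stay in this ball.

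In the log-Lipschitz case, the distance $\rho$ between two such trajectories, while they receive the same input, satisfies $\dot\rho\le C_1\rho\log(e/\rho)$. Hence
$$\rho(t)\le e\,\rho(0)^\alpha,\qquad\alpha=e^{-C_1T}.$$
Fix $T$ so small that $(m+1)\alpha-m>\frac12$. In the one-sided case $\rho(t)\le C\rho(0)$, and we put $\alpha=1$.

In both cases $Z$ is $\alpha$-Hölder in the durations, for each fixed list of letters. To see this, change the durations one at a time, passing through the coordinatewise minimum of the two duration vectors.

By Lemma 4, $|Z_\delta(s,\lambda)-Z_\delta(s,0)|\le C\varepsilon_\delta$. Here $\varepsilon_\delta=(\delta^2\log(e/\delta))^\alpha$ in the log-Lipschitz case. In the one-sided case, continuity of the fields lets us take $\delta^2\le\varepsilon_\delta=o(\delta)$. In both cases,
$$\varepsilon_\delta^{\,m+1-m/\alpha}=o(\delta).\tag{B5}$$

Define the scalar output $\psi=\langle W_0(x_*),X\rangle$. By (B2), we may also assume that $T$ is small enough to make
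$$\mu=\langle W_0(x_*),JW_0(x^-)\rangle^{-1}$$
positive for all clean words. With this choice, (B3) becomes
$$\psi_\delta(s,\lambda)=\psi_\delta(s,0)+\lambda\delta+O(\delta^2).\tag{B6}$$

**Lemma 6 (Dimension increment).** *For each $0\le d\le m+1$, there are a family over $Q_d$ and a smooth map $G:\mathbb R^m\to\mathbb R^d$ such that $\deg(G\circ Z,0)$ is defined and nonzero.*

*Proof.* For $d=0$, take any clean word; the degree is $1$ by convention. Suppose the claim holds for some $d\le m$. When $d=0$, omit the $G$-components below and take $\varphi=1$.

Apply Lemma 4 and set
$$H=(G\circ Z_\delta,\ \psi_\delta):Q_{d+1}\to\mathbb R^{d+1}.$$
This map is $\alpha$-Hölder uniformly in $\delta$. By mollification, choose a smooth $\tilde G:Q_d\to\mathbb R^d$ within $\varepsilon_\delta$ of $G\circ Z_\delta(\cdot,0)$, also with a uniform Hölder bound. Define the smooth comparison map
$$H'(s,\lambda)=\big(\tilde G(s),\ \psi_\delta(s,0)+\lambda\delta\big).$$
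By (B6), $\|H-H'\|_\infty\le C\varepsilon_\delta$. Since $d+1-d/\alpha\ge m+1-m/\alpha>0$, Lemma 5 and (B5) give
$$\|\deg(H,\cdot)-\deg(H',\cdot)\|_{L^1}=o(\delta).\tag{B7}$$

Next we bound the degree of $H'$ from below. Fix a continuous $\varphi\ge0$ on $\mathbb R^d$ of integral $1$, supported in a closed ball about $0$ that misses $G(Z(\partial Q_d))$. As $\delta\to0$, $\tilde G\to G\circ Z$ uniformly. So for small $\delta$, the degree of $\tilde G$ on that ball equals $\deg(G\circ Z,0)$. Since $\det DH'=\delta\det D\tilde G$, formula (1) gives
$$\iint\varphi(y)\deg\big(H',(y,t)\big)\,dy\,dt=\delta\int_{Q_d}\varphi(\tilde G)\det D\tilde G=\delta\,\deg(G\circ Z,0).$$
Thus $\|\deg(H',\cdot)\|_{L^1}\ge\delta/\|\varphi\|_\infty$. By (B7), for small $\delta$ there is a point $y_0\notin H(\partial Q_{d+1})$ with $\deg(H,y_0)\ne0$. Fix such a $\delta$.

It remains to express $H$ through the latent state. By (B1), $\psi_\delta$ is constant on the fibers of $Z_\delta$. Since $Q_{d+1}$ is compact, $Z_\delta$ is a quotient map onto its image. Hence $\psi_\delta=\bar\psi\circ Z_\delta$ for a continuous function $\bar\psi$ on that compact image. This step uses no regularity of the decoder.

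Approximate $\bar\psi$ uniformly by a polynomial $\pi$ on $\mathbb R^m$. By stability of the degree, the smooth map $(G,\pi)-y_0$ proves the claim for $d+1$. ∎

For $d=m+1$, Lemma 6 gives a smooth map $\mathbb R^m\to\mathbb R^{m+1}$ whose image contains an open set. Such an image has measure zero, a contradiction. ∎

### B.5 Proof of Part 2

Suppose $F_a,F_b\in C^j$ with $j\ge1$. Choose $T$ so small that $W_j(x^-)\ne0$ for all clean words. Among all clean words, choose one at which the derivative $DZ$ with respect to the durations has maximal rank $\varrho\le m$.

For small $t\ne0$, insert a $b$-piece of duration $\varepsilon$ at time $\tau+t$. Let $\dot X(t)$ and $\dot Z(t)$ be the derivatives of the endpoints in $\varepsilon$ at $\varepsilon=0$. Then
$$\dot X(t)=\begin{cases}JA_a(x^-)\,\big((\phi^a_t)^*V_b\big)(x^-),&t<0,\\ J\,\big((\phi^a_t)^*V_b\big)(x^+),&t>0.\end{cases}$$
The $j$-th derivative of $(\phi^a_t)^*V_b$ at $t=0$ is $\operatorname{ad}^j_{V_a}V_b$. So the one-sided $j$-th derivatives of $\dot X$ at $0$ differ by $JW_j(x^-)\ne0$.

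On the latent side, $\dot Z(t)=\Psi(t)F_b(z(\tau+t))$, where $\Psi(t)$ is the derivative of the latent flow from time $\tau+t$ to the end. It solves $\Psi'=-\Psi\,DF_a(z(\tau+t))$, whose coefficient is $C^{j-1}$. Hence $\dot Z$ is $C^j$ across $t=0$.

We claim that every linear relation among finitely many $\dot Z(t_i)$ also holds among the $\dot X(t_i)$. Insert $b$-pieces of duration zero at the times $\tau+t_i$, and regard all durations of the longer word as variables. At this base word, $DZ$ has rank at least $\varrho$. By maximality and lower semicontinuity of rank, the rank is exactly $\varrho$ at the base word and at all nearby words.

At nearby words with positive durations, the constant rank theorem shows that each vector of $\ker DZ$ is tangent to a curve on which $Z$ is constant. By (B1), $X$ is constant on that curve too. So $D(Z,X)$ has rank $\varrho$ at these words, and therefore rank at most $\varrho$ at the base word. There we obtain $\ker DZ\subset\ker DX$, which proves the claim.

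Consequently $\dot X(t)=\Lambda\dot Z(t)$ for one linear map $\Lambda$ and all small $t\ne0$. Then $\dot X$ extends across $0$ as a $C^j$ function, a contradiction. ∎

## Appendix C. Proof of Theorem 3

The implications (b)⇒(c) and (b)⇒(d) are immediate, and (c)⇒(a) follows from Theorem 2. It remains to prove (a)⇒(b), and (d)⇒(a) for $k=1$.

### C.1 Embedding When the Fields Match

Fix $a\in U$. Following Burden et al. (2015), give $M_{\mathcal H}=M/(x\sim r(x))$ a smooth structure. Use the charts of $M$ away from the glued guard, and the *seam charts*
$$(s,y)\mapsto\begin{cases}\phi^a_s(y),&s\le0,\\ \phi^a_s(r(y)),&s\ge0,\end{cases}\qquad y\in S.$$
In a seam chart, $V_a=\partial_s$ and $A_a$ is the identity. Each $V_b$ has smooth restrictions $V_b^-$ and $V_b^+$ to the two closed sides, and
$$W_j^{a,b}(y)=\partial_s^jV_b^-(0,y)-\partial_s^jV_b^+(0,y).\tag{C1}$$
If these vanish for all $j<k$, then all derivatives of order less than $k$ agree on the seam. Thus every $V_b$ is $C^{k-1,1}$ on $M_{\mathcal H}$. If they vanish for all $j$, every $V_b$ is smooth.

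By Whitney (1944), every smooth $n$-manifold with $n\ge1$ embeds smoothly in $\mathbb R^{2n}$. If $M_{\mathcal H}$ has boundary, apply this to its double. Let $f$ be the quotient map followed by such an embedding. Extend the pushed-forward fields from a neighborhood of $f(K)$ to $\mathbb R^{2n}$, using slice charts and a partition of unity. This preserves their regularity and their continuity in $u$.

The extended fields are Lipschitz uniformly in $u$, so $f(x(t))$ is the unique latent solution. Since $f$ is injective on $M\setminus S$, its inverse there serves as the decoder. ∎

**Remark.** This argument used only one reference input $a$. Combined with (b)⇒(a), it shows that under Assumption 2 the order $\kappa$ can be computed with any fixed $a\in U$.

### C.2 Memory Is Necessary When $\kappa=0$

Suppose an embedding exists on a neighborhood of $\{x_*,r(x_*)\}$, and fix $a,b\in U$. Continuity of latent trajectories gives $f=f\circ r$ on $S$ near $x_*$. So $f$ is continuous on a small seam chart, and exactness makes it injective there. Along integral arcs of $V_a$ and $V_b$, its derivatives are $F_a\circ f$ and $F_b\circ f$.

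Write $V_b^\pm(0,y)=(\nu^\pm(y),\xi^\pm(y))$. Starting from $(0,y)$, follow four arcs:

1. $V_b^+$ forward for time $\delta$;
2. $V_a$ backward to the seam;
3. $V_b^-$ backward for time $\delta$;
4. $V_a$ forward to the seam.

Locally uniformly, $y$ changes by $\delta(\xi^+-\xi^-)+O(\delta^2)$. Since $F_a\circ f$ and $F_b\circ f$ are continuous, the two $F_b$ terms cancel to first order. So $f$ changes by $\delta(\nu^--\nu^+)F_a(f)+o(\delta)$.

Iterate this step and let $\delta\to0$, as in Euler's method. Along every integral curve $y(t)$ of $\xi^+-\xi^-$, we obtain
$$\tfrac d{dt}f(0,y(t))=(\nu^--\nu^+)(y(t))\;F_a\big(f(0,y(t))\big).\tag{C2}$$

Suppose $\nu^-\ne\nu^+$ somewhere. Reparametrizing (C2), with time reversed if necessary, gives a forward solution of $\dot z=F_a(z)$ that stays in the image of the seam. The solution $s\mapsto f(s,y)$ from the same point leaves that image at once, because $f$ is injective. This contradicts uniqueness.

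Hence $\nu^-=\nu^+$. By (C2), $f$ is then constant along the integral curves of $\xi^+-\xi^-$, and injectivity forces $\xi^+=\xi^-$. By (C1), $W_0^{a,b}(x_*)=0$. Since $x_*,a,b$ were arbitrary, (d) implies $\kappa\ge1$. ∎

### C.3 Proof of Corollary 2

Write $V_u=V_0+Gu$. Define the linear map
$$L_j^u(x)v=A_u(x)\big(\operatorname{ad}^j_{V_u}(Gv)\big)(x)-\big(\operatorname{ad}^j_{V_u}(Gv)\big)(r(x)).$$
Then $W_j^{u,b}=L_j^u\,(b-u)$. Since $U$ has interior, the remark in C.1 shows that for each $u\in U$, the least $j$ with $L_j^u\not\equiv0$ is $\kappa$.

The extended system satisfies Assumptions 1 and 2, and its fields are $\tilde V_v=(V_u,v)$. Use the reference input $v=0$, whose saltation matrix is $\operatorname{diag}(A_u,I)$. Then $\tilde W_0^{0,v}=0$, and
$$\operatorname{ad}_{\tilde V_0}^{\,j+1}\tilde V_v=\big(-\operatorname{ad}^j_{V_u}(Gv),\,0\big).$$
Therefore $\tilde W_{j+1}^{0,v}(x,u)=(-L_j^u(x)v,\,0)$. Applying the remark to the extended system gives $\tilde\kappa=\kappa+1$. ∎
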